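# MONTEL SPACES WHICH SEPARATE THE CLOSED GRAPH THEOREM AND THE LINEAR AND CONVEX OPEN MAPPING THEOREMS

Claude

*Autonomous unpublished manuscript*

## Abstract.

We construct, in ZFC, a Montel space which is $B_r$-complete but not $B$-complete, and a Montel space which is $B$-complete but not hypercomplete. The first admits a non-open continuous linear operator onto a Montel space. The second admits a non-open closed absolutely convex relation onto a Montel space, for which the Lagrange multiplier rule fails.

## Introduction.

Borwein's multiplier theorem [1, Theorem 3.1] applies when a convex constraint relation is open. Openness is supplied by the convex open mapping theorem: a closed convex relation from a Fréchet space to a barrelled space is open at every core point of its range ([1, Proposition 2.3 and the remark after it]; see also [2], [9], [12]). For linear maps, the theory of Pták [6] dispenses with metrizability. One would like to know whether the closed graph theorem, the open mapping theorem and its convex form still go together in that generality. We show that they do not, even among Montel spaces. No axiom beyond those of ZFC is used.

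## 1.

All spaces are real, locally convex and Hausdorff. A *Montel space* is a barrelled space whose closed bounded sets are compact. A relation $H\colon X\to Z$ is called closed, linear or absolutely convex when its graph is. It is *open* at $y$ in its range if $y\in\operatorname{int}H(U)$ whenever $U$ is a neighbourhood of a point of $H^{-1}(y)$.

A subset of the dual $X'$ is *nearly closed* if it meets every weak\* closed equicontinuous set in a weak\* closed set. Consider the requirement that every nearly closed set of a given kind be weak\* closed.

* For convex sets this is the *Krein–Šmulian property*.
* For absolutely convex sets it is *hypercompleteness* (Kelley [3]).
* For subspaces it is *$B$-completeness*.
* For weak\* dense subspaces it is *$B_r$-completeness*.

Thus

$$\text{Krein–Šmulian}\ \Rightarrow\ \text{hypercomplete}\ \Rightarrow\ B\text{-complete}\ \Rightarrow\ B_r\text{-complete}. \tag{1.1}$$

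The classical linear theorems are as follows ([6], [7], [4, §34]; for relations see [8]).

(CG) *A linear operator with closed graph from a barrelled space into a $B_r$-complete space is continuous.*

(OM) *A closed linear relation from a $B$-complete space onto a barrelled space is open.*

Shavgulidze [10] showed that the first implication in (1.1) cannot be reversed. The question of reversing the second goes back to [3]. Valdivia [13] showed that the third cannot be reversed for general locally convex spaces. We know of no published barrelled counterexample to either of the last two converses. The barrelled case is the decisive one for the mapping theorems, since a barrelled space satisfies the conclusion of (CG) exactly when it is $B_r$-complete, and that of (OM) exactly when it is $B$-complete ([4, §34], [14, §5]).

THEOREM 1.1. *There are complete Montel spaces $X_1$, $X_2$ and $Z$ with the following properties.*

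(a) *$Z$ has the Krein–Šmulian property.*

(b) *$X_1$ is $B_r$-complete but not $B$-complete. Some continuous linear operator of $X_1$ onto $Z$ is not open.*

(c) *$X_2$ is $B$-complete but not hypercomplete. Some closed absolutely convex relation $H$ of $X_2$ onto $Z$ is open at no point.*

(d) *Some continuous linear functional attains a minimum on $H^{-1}(0)$ although the Lagrangian dual of this program has value $-\infty$.*

Parts (a) and (b) are proved in section 3, and parts (c) and (d) in section 4. We use standard duality theory [4] and the *pressing down lemma* [5, Chapter II, §6]: if $D$ is closed and unbounded in the first uncountable ordinal $\omega_1$, and $\alpha(\delta)<\delta$ for all $\delta\in D$, then $\alpha$ is constant on an uncountable subset of $D$.

## 2. Spaces built on the countable ordinals.

Let $\Lambda$ be the set of non-zero countable limit ordinals. The unsubscripted letters $\beta,\gamma,\delta,\eta$ denote members of $\Lambda$ unless otherwise stated, while $\alpha,\xi$ denote arbitrary countable ordinals. For each $\delta$ fix a *ladder* $0=\delta_0<\delta_1<\cdots$ with supremum $\delta$, and put $J_n^\delta=[\delta_n,\delta_{n+1})$.

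A *step function* on $[0,\gamma)$ is a finite linear combination of indicators of intervals $[\alpha,\alpha')\subset[0,\gamma)$. It is constant on some final segment of $[0,\gamma)$. Finitely supported functions, products of step functions and reciprocals of positive step functions are step functions.

A *coherent system* is a family $h$ of functions $h_\delta\colon[0,\delta)\to(0,\infty)$ such that

$$h_\delta/h_\gamma\ \text{ is a step function on }[0,\gamma)\text{ whenever }\gamma<\delta. \tag{2.1}$$

Fix such a system, and extend each $h_\delta$ by zero.

Let $\Phi$ be the space of finitely supported real functions on $\omega_1$, with unit vectors $e_\xi$ and supremum norm $\|\cdot\|$. Write $\langle f,z\rangle=\sum_\xi f(\xi)z(\xi)$ and $P_\alpha z=1_{[0,\alpha)}z$. For integers $k\ge1$ define seminorms on $\Phi$ by

$$q_{\delta,k}(z)=\sum_{n=0}^\infty k^n\Big(\|1_{J_n^\delta}z\|+|\langle 1_{J_n^\delta}h_\delta,z\rangle|\Big). \tag{2.2}$$

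Weights which are constant on infinite blocks are familiar from Köthe's Fréchet–Montel space [4, §31.5]. Ladders and coherence come from the theory of Aronszajn trees [5], [11].

Let $Q_\beta$ be the set of finite sums, with repetitions allowed, of the $q_{\delta,k}$ with $\delta\le\beta$. This set is countable. Put $Q=\bigcup_\beta Q_\beta$. A seminorm or linear functional $p$ is *of level $\beta$* if $|p|\le s$ for some $s\in Q_\beta$.

PROPOSITION 2.1. *Let $\alpha\le\beta$. For all $\delta$ and $k$, both $\langle h_\delta,P_\alpha\,\cdot\,\rangle$ and $q_{\delta,k}\circ P_\alpha$ are of level $\beta$.*

PROOF. Note that $\|P_\alpha z\|\le q_{\beta,1}(z)$. We treat the functionals by induction on $\beta$. If $\delta<\beta$, replace $\alpha$ by $\min(\alpha,\delta)$ and use the inductive hypothesis.

Let $\delta=\beta$. If $\alpha=\beta$, the functional is dominated by $q_{\beta,1}$. Otherwise write $\alpha=\gamma+m$, where $m$ is finite and $\gamma<\beta$ is a limit or zero. The inductive hypothesis covers $\langle h_\beta,P_\gamma\,\cdot\,\rangle$, and the remainder involves finitely many coordinates below $\beta$. The case $\delta>\beta$ reduces to $\delta=\beta$ by (2.1).

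As for the seminorms, if $\delta\le\alpha$ then $q_{\delta,k}\circ P_\alpha=q_{\delta,k}\in Q_\beta$. If $\delta>\alpha$, only finitely many $J_n^\delta$ meet $[0,\alpha)$, and each resulting term of (2.2) is of level $\beta$ by the above. ∎

In the completion of $(\Phi,Q)$ let $F_\beta$ be the closure of $P_\beta\Phi$, and set

$$F=F(h)=\bigcup_\beta F_\beta ,$$

with the topology given by $Q$. By Proposition 2.1, $F_\beta$ is a Fréchet space with defining seminorms $Q_\beta$, and $P_\beta$ extends to a continuous projection of $F$ onto $F_\beta$. Also $s=s\circ P_\beta$ for $s\in Q_\beta$.

The coordinates and the terms in (2.2) extend to $F$ by continuity. The formula (2.2) remains valid, because its terms define a map into $\ell_1$ which is Lipschitz for $q_{\delta,k}$. The supremum $\|z\|$ of the absolute values of the coordinates is a continuous seminorm on each $F_\beta$.

PROPOSITION 2.2. (a) *A bounded sequence in $F_\beta$ which tends to zero coordinatewise tends to zero.*

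(b) *Members of $F$ are determined by their coordinates, and closed bounded subsets of $F_\beta$ are compact.*

(c) *Every bounded subset of $F$ lies in some $F_\beta$.*

PROOF. (a) Let $(z_j)$ be the sequence. We show by induction on $\delta\le\beta$ that $q_{\delta,k}(z_j)\to0$ for every $k$. Fix $n$ and write $\delta_{n+1}=\gamma+m$ as before. The $n$th term of (2.2) is at most $q_{\delta,k}(P_\gamma z)$ plus a seminorm depending on finitely many coordinates. By Proposition 2.1 and the inductive hypothesis it tends to zero along $(z_j)$. It is also at most $2^{-n}\sup_jq_{\delta,2k}(z_j)$, so dominated convergence applies.

(b) For the first assertion apply (a) to a constant sequence. For the second, a bounded sequence in $F_\beta$ has a coordinatewise convergent subsequence, since $\beta$ is countable. Applying (a) to differences shows that this subsequence is Cauchy.

(c) Suppose that $B$ lies in no $F_\beta$. By (b), uncountably many coordinates fail to vanish on $B$. Hence there are $\varepsilon>0$, ordinals $\xi_1<\xi_2<\cdots$ and $z_j\in B$ with $|z_j(\xi_j)|\ge\varepsilon$. Let $\delta=\sup_j\xi_j$ and $\xi_j\in J^\delta_{n_j}$. Then $q_{\delta,2}(z_j)\ge2^{n_j}\varepsilon\to\infty$. ∎

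Let $X(h)$ be the space of linear functionals on $F$ which are continuous on every $F_\beta$. Give it the topology of uniform convergence on bounded subsets of $F$.

We identify $f\in X(h)$ with the function $f(\xi)=f(e_\xi)$, which determines it. This function vanishes on $[\beta,\omega_1)$ exactly when $f=f\circ P_\beta$, that is, when $f$ is of level $\beta$. By Proposition 2.1, $X(h)$ contains $th_\delta$ for every step function $t$. In particular it contains all finitely supported functions.

PROPOSITION 2.3. *$X(h)$ is a complete Montel space with dual $F$. A set $A\subset F$ is nearly closed if and only if $A\cap F_\beta$ is closed in $F_\beta$ for every $\beta$.*

PROOF. Write $X=X(h)$. By Proposition 2.2, every bounded subset of $F$ lies in a compact absolutely convex subset $K$ of some $F_\beta$. On $K$ the topology of $F_\beta$ agrees with the coarser Hausdorff topology $\sigma(F,X)$. The Mackey–Arens and bipolar theorems now show that $X'=F$ and that the equicontinuous sets are the bounded subsets of $F$.

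Since $X$ contains the continuous dual of $F$, every $\sigma(F,X)$-bounded set is bounded in $F$. Thus $X$ is barrelled.

A Cauchy net in $X$ converges uniformly on bounded sets to a linear functional which is bounded on bounded sets. This functional is continuous on each Fréchet space $F_\beta$, so $X$ is complete. A bounded subset of $X$ is equicontinuous on each $F_\beta$ by the Banach–Steinhaus theorem, and so is precompact in $X$ by Ascoli's theorem. Hence $X$ is Montel.

If every $A\cap F_\beta$ is closed, then $A\cap K$ is compact for each $K$ as above, and $A$ is nearly closed. The converse holds because a convergent sequence in $F_\beta$ lies, with its limit, in such a $K$. ∎

Call a seminorm $r$ on $F$ *standard below $\eta$* if

$$r=s+C\|\cdot\|,\qquad s\in Q_\eta,\quad C\in\{1,2,\dots\}. \tag{2.3}$$

For each $\eta$ there are only countably many of these.

PROPOSITION 2.4. *Let $r$ be as in (2.3). A linear functional dominated by $r$ on a subspace of $F$ extends to some $f\in X(h)$ with $\sum_{\xi\ge\eta}|f(\xi)|\le C$. In particular $f$ has countable support.*

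PROOF. Take a Hahn–Banach extension with $|f|\le r$. It is continuous on each $F_\beta$. If $z\in\Phi$ is supported in $[\eta,\omega_1)$, then $s(z)=0$ and so $|f(z)|\le C\|z\|$. ∎

## 3. The Reduction Theorem and $B_r$-completeness.

The next result replaces uncountably many unrelated estimates by one standard seminorm and an error of rank one. Each of the completeness properties in Theorem 1.1 will be derived from it.

THEOREM 3.1. (Reduction) *For all sufficiently large $\delta$ let $p_\delta$ be a continuous seminorm on $F_\delta$. There is a seminorm $r=s+C\|\cdot\|$, standard below some $\eta$, such that for every $\beta$ one can find $\delta>\beta$ with*

$$p_\delta(z)\le r(z)+C|\langle h_\delta,z\rangle|,\qquad z\in F_\beta. \tag{3.1}$$

*If $p_\delta=|m_\delta|$ for a linear functional $m_\delta$, there is then a real $\lambda$ with*

$$|m_\delta(z)-\lambda\langle h_\delta,z\rangle|\le r(z),\qquad z\in F_\beta. \tag{3.2}$$

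PROOF. For large $\delta$ we have $p_\delta\le s_\delta+C_\delta q_{\delta,k_\delta}$, where $C_\delta$ and $k_\delta$ are positive integers and $s_\delta\in Q_{\gamma(\delta)}$ for some $\gamma(\delta)<\delta$. Apply the pressing down lemma and the countability of each $Q_\gamma$. We obtain an uncountable set $S$ and fixed $s',C',k$ such that

$$p_\delta\le s'+C'q_{\delta,k},\qquad\delta\in S. \tag{3.3}$$

Since $S$ is unbounded and $\delta=\sup_n\delta_n$, there is a least $N\ge0$ for which $\{\delta_{N+1}\mid\delta\in S\}$ is unbounded in $\omega_1$. Choose $\eta$ so that $s'\in Q_\eta$ and $\delta_N\le\eta$ for all $\delta\in S$. Passing to an uncountable subset of $S$, we may suppose the ordinals $\delta_{N+1}$ distinct.

If $\delta\in S$ and $z\in\Phi$ is supported in $[0,\delta_{N+1})$, then

$$q_{\delta,k}(z)\le\Big[q_{\delta,k}(P_{\delta_N}z)+k^N|\langle h_\delta,P_{\delta_N}z\rangle|\Big]+k^N\big(\|z\|+|\langle h_\delta,z\rangle|\big). \tag{3.4}$$

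By Proposition 2.1 the seminorm in square brackets is of level $\eta$. As $Q_\eta$ is countable, a single $s''\in Q_\eta$ dominates it for uncountably many $\delta\in S$. Given $\beta$, one of these has $\delta_{N+1}\ge\beta$. Now (3.3), (3.4) and continuity give (3.1), with $s=s'+C's''$ and $C=C'k^N$.

For (3.2), restrict $m_\delta$ to the kernel of $\langle h_\delta,\cdot\rangle$ in $F_\beta$. Extend the restriction to a functional on $F_\beta$ dominated by $r$. The extension differs from $m_\delta$ by a multiple of $\langle h_\delta,\cdot\rangle$. ∎

THEOREM 3.2. *For every coherent system $h$ and every choice of ladders, $X(h)$ is $B_r$-complete.*

PROOF. Let $L\subset F$ be a weak\* dense nearly closed subspace. If $L$ had codimension one, Proposition 2.3 would make it the kernel of a member of $X(h)$, contrary to density. So if $L\ne F$ there are $x_1,x_2$ which are linearly independent modulo $L$.

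For large $\delta$ the Hahn–Banach theorem gives a continuous linear map $m_\delta\colon F_\delta\to\mathbf R^2$ which vanishes on $L\cap F_\delta$ and sends $x_1,x_2$ to the unit vectors. Let $p_\delta(z)$ be the maximum norm of $m_\delta(z)$, and take $r$ from Theorem 3.1.

By Proposition 2.4 and weak\* density, $L$ is dense in $F$ for $r$. Choose $z_i\in L$ with $r(x_i-z_i)<\frac12$. Take $\beta$ with $x_i,z_i\in F_\beta$ for $i=1,2$, and take $\delta$ as in (3.1). There are scalars with $\max(|a_1|,|a_2|)=1$ for which

$$u=a_1(x_1-z_1)+a_2(x_2-z_2)$$

satisfies $\langle h_\delta,u\rangle=0$. Then $1=p_\delta(u)\le r(u)<1$, a contradiction. ∎

Let $Z=X(1)$ be the space obtained by taking $h_\delta=1$ on $[0,\delta)$ for every $\delta$. It contains the constant function $\mathbf 1$, which agrees with $\langle h_\delta,\cdot\rangle$ on $F_\beta$ whenever $\delta\ge\beta$.

PROPOSITION 3.3. (a) *$Z$ has the Krein–Šmulian property.*

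(b) *Every $y\in Z$ takes a constant value $y(\infty)$ outside a countable set.*

(c) *The functional $y\mapsto y(\infty)$ is unbounded on every non-empty open subset of $Z$.*

PROOF. (a) After a translation it suffices to separate $0$ strictly from a non-empty nearly closed convex set $A$ which does not contain it. Choose continuous seminorms $p_\delta$ on $F_\delta$ with $p_\delta\ge1$ on $A\cap F_\delta$. By (3.1) the seminorm $p=r+C|\langle\mathbf 1,\cdot\rangle|$ is at least $1$ on $A$. Separating $A$ from $\{p<1\}$ gives a linear functional $y$ with $|y|\le p$ and $y\ge1$ on $A$. Since $p$ is continuous on each $F_\beta$, we have $y\in Z$.

(b) Apply (3.2) to the restrictions of $y$, and use Proposition 2.4. For every $\beta>\eta$ there is $\lambda$ with

$$\sum_{\eta\le\xi<\beta}|y(\xi)-\lambda|\le C.$$

These intervals are infinite and nested, so $\lambda$ does not depend on $\beta$. Hence $y-\lambda\mathbf 1$ is summable on $[\eta,\omega_1)$.

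(c) By Proposition 2.2(c), every neighbourhood of zero contains all multiples of $1_{[\beta,\omega_1)}$ for some $\beta$. ∎

To define $X_1$ we use the usual construction of an Aronszajn tree [5, Chapter II, proof of Theorem 5.9]. It provides, in ZFC, injections $\rho_\delta\colon[0,\delta)\to\{1,2,\dots\}$ such that $\rho_\delta$ and $\rho_\gamma$ differ at only finitely many points of $[0,\gamma)$ when $\gamma<\delta$.

If $\xi=\gamma+m$, with $\gamma$ a limit or zero and $m$ finite, then $2\xi$ denotes $\gamma+2m$. Ordinals of the form $2\xi$ are *even* and the others are *odd*. For $\xi<\delta$ set

$$h_\delta(\xi)=\begin{cases}1&\xi\text{ even},\\ \rho_\delta(\xi)&\xi\text{ odd}.\end{cases} \tag{3.5}$$

This is a coherent system. Let $X_1=X(h)$, formed with the ladders $(2\delta_n)$, where $(\delta_n)$ are the ladders used for $Z$.

THEOREM 3.4. *The Montel space $X_1$ is $B_r$-complete but not $B$-complete. The formula*

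$$(Tf)(\xi)=f(2\xi)-f(1) \tag{3.6}$$

*defines a continuous linear operator of $X_1$ onto $Z$ which is not open.*

PROOF. The space is $B_r$-complete by Theorem 3.2.

The map $Ve_\xi=e_{2\xi}$ preserves each seminorm (2.2) in passing from the constant system to (3.5). It therefore extends to a linear map $F(1)\to F(h)$ which embeds each $F_\beta(1)$ isomorphically in $F_\beta(h)$. Its transpose $R\colon X_1\to Z$ is continuous, and $(Rf)(\xi)=f(2\xi)$.

Let $Z_c$ be the hyperplane of countably supported members of $Z$. If $y\in Z$ is of level $\beta$, extend $yV^{-1}$ continuously from $VF_\beta(1)$ to $F_\beta(h)$ and compose with $P_\beta$. This gives a preimage of $y$ under $R$, so $Z_c\subset R(X_1)$.

Suppose that $Rf=\mathbf 1$. By (3.2) and Proposition 2.4 there are $\eta$ and $C$ such that, for each $\beta>\eta$, suitable $\delta>\beta$ and $\lambda$ satisfy

$$\sum_{\eta\le\xi<\beta}|f(\xi)-\lambda h_\delta(\xi)|\le C.$$

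The even ordinals force $\lambda=1$. Since $\rho_\delta$ is injective, for each positive integer $M$ at most $M+C$ odd ordinals in $[\eta,\beta)$ satisfy $f(\xi)\le M$. This bound is independent of $\beta$. It follows that there are only countably many odd ordinals in $[\eta,\omega_1)$, which is absurd. Thus $R(X_1)=Z_c$.

Now $Tf=Rf-f(1)\mathbf 1$ is continuous. It is onto because $f(1)$ may be altered without altering $Rf$. Since $(Tf)(\infty)=-f(1)$, Proposition 3.3(c) shows that the image of $\{f\mid |f(1)|<1\}$ has empty interior. By (OM), $X_1$ is not $B$-complete. ∎

REMARK. Wunderlich [14, Corollary 4.3] characterizes the class of barrelled $B_r$-complete spaces by its closed graph property, and points out that his argument gives no open mapping theorem within that class. Theorem 3.4 shows that none holds, since $X_1$ and $Z$ both belong to the class.

## 4. Convex relations on a $B$-complete space.

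We now choose a system whose step multiples approximate the constants uniformly on every countable interval, but never agree with a non-zero constant near a limit ordinal. Absolutely convex sets are sensitive to such approximations and subspaces are not. We return to the ladders used for $Z$, and put $\varepsilon_n=2^{-n^2}$.

PROPOSITION 4.1. *There is a coherent system such that*

$$1+\varepsilon_n\le h_\delta\le1+2\varepsilon_n\quad\text{on }J_n^\delta. \tag{4.1}$$

*Moreover, for every $\delta$ and $\varepsilon>0$ there is a positive step function $t$ with*

$$1\le th_\delta\le1+\varepsilon\quad\text{on }[0,\delta). \tag{4.2}$$

PROOF. We first check that (4.2) follows once (2.1) and (4.1) hold up to and including $\delta$. For each $0<\alpha\le\delta$ there is $\alpha'<\alpha$ such that

$$\sup_{[\alpha',\alpha)}h_\delta\le(1+\varepsilon)\inf_{[\alpha',\alpha)}h_\delta .$$

If $\alpha$ is a successor, take its predecessor. If $\alpha$ is a limit, then $h_\delta$ is a positive multiple of $h_\alpha$ on a final segment of $[0,\alpha)$, and $h_\alpha(\xi)\to1$ as $\xi\uparrow\alpha$.

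Starting at $\delta$ and passing repeatedly from $\alpha$ to $\alpha'$, we reach $0$ in finitely many steps. On each resulting interval let $t$ be the reciprocal of the infimum of $h_\delta$. This gives (4.2).

Now define $h_\delta$ by recursion. For each $n$ write $\delta_{n+1}=\gamma+m$, with $\gamma$ a limit or zero and $m$ finite. On $J_n^\delta\cap[0,\gamma)$ put $h_\delta=(1+\varepsilon_n)th_\gamma$, where $t$ is given by (4.2) for $\gamma$, with $\varepsilon$ small enough for (4.1) to hold. At the finitely many remaining points of $J_n^\delta$ put $h_\delta=1+\varepsilon_n$.

If $\beta<\delta$, then $[0,\beta)$ meets only finitely many $J_n^\delta$. On each intersection $h_\delta/h_\beta$ is a step function, by the coherence already established. This proves (2.1). ∎

Let $X_2=X(h)$ for this system.

THEOREM 4.2. *The Montel space $X_2$ is $B$-complete, and each of its members has countable support.*

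PROOF. Let $L\subset F$ be a nearly closed subspace and let $x\in F\setminus L$. We show that some countably supported member of $X_2$ vanishes on $L$ but not at $x$. This proves the first assertion. The second follows on taking for $L$ the kernel of a non-zero member of $X_2$.

Suppose that there is no such functional. By Proposition 2.4,

$$\inf_{z\in L}r'(x-z)=0\quad\text{for every standard seminorm }r'. \tag{4.3}$$

For large $\delta$ choose $m_\delta\in F_\delta'$ which vanishes on $L\cap F_\delta$ and has $m_\delta(x)=1$. Take $r$ and $\eta$ from Theorem 3.1. For each $\beta$ fix $\delta$ and $\lambda$ as in (3.2), and write $g_\beta=\lambda h_\delta$.

By (4.3) and countability, for each $\beta$ we can choose $\theta(\beta)>\beta$ in $\Lambda$ so that $x\in F_{\theta(\beta)}$ and $x$ is in the closure of $L\cap F_{\theta(\beta)}$ for each seminorm standard below $\beta$. The set

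$$D=\{\gamma\in\Lambda\mid\gamma>\eta,\ \theta(\beta)<\gamma\text{ for all }\beta<\gamma\}$$

is closed and unbounded. Each of its members is a limit of smaller members of $\Lambda$.

Fix $\gamma\in D$. The seminorms which are standard below some $\beta<\gamma$ form a countable family closed under addition. Hence there is a sequence $u_j\in x+(L\cap F_\gamma)$ which tends to zero for all of them.

Let $\beta\ge\gamma$, with its associated $\delta$. We have $m_\delta(u_j)=1$ and $r(u_j)\to0$, so (3.2) gives $\langle g_\beta,u_j\rangle\to1$. By coherence, $g_\beta=ch_\gamma$ on $[\alpha,\gamma)$ for some constant $c$ and some $\alpha<\gamma$, which we may take in $\Lambda$. By Proposition 2.1, $g_\beta-ch_\gamma$ acts on $F_\gamma$ as a functional of level $\alpha$. Therefore

$$c\,\langle h_\gamma,u_j\rangle\to1. \tag{4.4}$$

The sequence $(u_j)$ was chosen independently of $\beta$. Thus $c$ is non-zero and depends only on $\gamma$. Call it $a(\gamma)$. Since $h_\gamma(\xi)\to1$ as $\xi\uparrow\gamma$,

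$$a(\gamma)=\lim_{\xi\uparrow\gamma}g_\beta(\xi)\ne0\qquad(\gamma\in D,\ \beta\ge\gamma). \tag{4.5}$$

In particular, for each $\beta\in D$ we have $g_\beta=a(\beta)h_\beta$ on some interval $[\alpha(\beta),\beta)$ with $\alpha(\beta)<\beta$. By the pressing down lemma, $\alpha(\beta)$ is constant on an uncountable set $S\subset D$. If $\gamma<\beta$ both lie in $S$, then $\alpha(\beta)=\alpha(\gamma)<\gamma$, and (4.5) yields

$$a(\gamma)=a(\beta)\lim_{\xi\uparrow\gamma}h_\beta(\xi).$$

By (4.1) this limit is at least $1+\varepsilon_n$, where $\beta_n<\gamma\le\beta_{n+1}$. So $|a|$ is strictly decreasing on $S$. This is impossible, since the gaps between successive values would contain uncountably many distinct rationals. ∎

THEOREM 4.3. *$X_2$ is not hypercomplete.*

PROOF. Let $A_\beta$ be the closed absolutely convex hull in $F_\beta$ of $\{e_0-e_\xi\mid\xi<\beta\}$. These sets increase with $\beta$, so $A=\bigcup_\beta A_\beta$ is absolutely convex. We claim that

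$$A_\gamma\cap F_\beta=A_\beta\qquad(\beta<\gamma). \tag{4.6}$$

Let $z\in F_\beta\setminus A_\beta$. There is a functional $f$ of level $\beta$ with $f(z)>1$ and $|f(0)-f(\xi)|\le1$ for all $\xi<\beta$. Take $t$ from (4.2) for $\gamma$, with $|f(0)|\varepsilon\le1$, and put

$$g=f+f(0)\,1_{[\beta,\gamma)}\,th_\gamma .$$

Then $|g|\le1$ on $A_\gamma$, while $g(z)=f(z)>1$. This proves (4.6). By Proposition 2.3, $A$ is nearly closed.

For each $\beta$, (4.2) supplies a member of $X_2$ with values in $[2,3]$ on $[0,\beta)$. It is at most $1$ on $A_\beta$ and at least $2$ at $e_0$. Hence $e_0\notin A$.

On the other hand, every member of $X_2$ has countable support. So $e_0-e_\xi\to e_0$ weak\* as $\xi\uparrow\omega_1$, and $A$ is not weak\* closed. ∎

It remains to exhibit the relation. Define $H\colon X_2\to Z$ by

$$y\in H(f)\iff|f(\xi)-f(0)-y(\xi)|\le1\quad\text{for all }0<\xi<\omega_1. \tag{4.7}$$

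Its graph is closed and absolutely convex, since coordinates are continuous on both spaces.

THEOREM 4.4. (Failure of Openness and of Multipliers) *The relation $H$ has range $Z$ and is open at no point. Moreover*

$$\min\{f(0)\mid0\in H(f)\}=-1, \tag{4.8}$$

*whereas for every $w\in Z'$*

$$\inf\{f(0)+w(y)\mid f\in X_2,\ y\in H(f)\}=-\infty. \tag{4.9}$$

PROOF. We first show that each countably supported $y\in Z$ is a uniform limit, as a function on $\omega_1$, of members of $X_2$.

Such a $y$ is dominated by a finite sum of seminorms (2.2) for the constant system. By the Hahn–Banach theorem it splits into a corresponding sum of functionals, so we may assume that $|y|\le q_{\delta,k}$. Then $y$ vanishes on $[\delta,\omega_1)$, and

$$|y(z)|\le k^n\big(\|z\|+|\langle\mathbf 1,z\rangle|\big)$$

for $z\in\Phi$ supported in $J_n^\delta$. Splitting again, we have $y=\varphi_n+\lambda_n$ on $J_n^\delta$, where $\sum_\xi|\varphi_n(\xi)|\le k^n$ and $\lambda_n$ is a constant with $|\lambda_n|\le k^n$.

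Put $f=\varphi_n+\lambda_nh_\delta$ on $J_n^\delta$, and $f=0$ on $[\delta,\omega_1)$. As a functional on $\Phi$, $f$ is dominated by the seminorm $q_{\delta,k}$ of the system (4.1). Thus $f\in X_2$. On $J_n^\delta$ we have $|f-y|\le2k^n\varepsilon_n$, which tends to zero with $n$. On the finitely many $J_n^\delta$ where this bound exceeds a prescribed tolerance, replace $h_\delta$ by a suitable $th_\delta$ from (4.2). The modified function still lies in $X_2$ and gives the required approximation.

Now let $y\in Z$ be arbitrary. Choose $f\in X_2$ uniformly within $1$ of $y-y(\infty)\mathbf 1$, and change its value at $0$ to $-y(\infty)$. Then $y\in H(f)$. So $H$ has range $Z$.

Taking $\xi$ large in (4.7) and using Theorem 4.2, we obtain

$$y\in H(f)\ \Rightarrow\ |f(0)+y(\infty)|\le1. \tag{4.10}$$

Every point of $X_2$ has a neighbourhood $U$ on which $f(0)$ is bounded. By (4.10) and Proposition 3.3(c), $H(U)$ has empty interior. Hence $H$ is open at no point.

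By (4.10), $0\in H(f)$ implies $f(0)\ge-1$. The function $f=-1_{\{0\}}$ is feasible, which proves (4.8).

Finally, any $w\in Z'$ lies in some $F_\beta(1)$, and so vanishes at $y=M1_{[\beta,\omega_1)}$ for every $M>0$. Choose $f$ with $y\in H(f)$. Then $f(0)+w(y)\le1-M$ by (4.10), and (4.9) follows. ∎

This completes the proof of Theorem 1.1.

REMARK. If $H$ is replaced by any closed *linear* relation of $X_2$ onto a barrelled space, then (OM) and [1, Theorem 3.1] provide a multiplier for every continuous real convex objective with finite constrained infimum. The gap between (4.8) and (4.9) thus arises only in passing from linear equations to two-sided linear inequalities.

## 5. Conclusion.

Among Montel spaces the closed graph theorem does not entail the open mapping theorem, and the open mapping theorem for linear relations does not entail the one for absolutely convex relations. In particular the Fréchet domain in [1, Proposition 2.3] cannot be replaced by a barrelled $B$-complete one when barrelled ranges are allowed. For such domains, surjectivity of a closed convex constraint relation is not a constraint qualification.

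Our spaces are not separable, and $Z$ is not metrizable. We do not decide whether ZFC yields separable barrelled examples, or an example like Theorem 4.4 with a Banach range.
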